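# What Does a Recurrent Neural Network Compute at Positions It Has Never Seen?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li proved that SGD can teach a ReLU recurrent network a different rule at each of $L$ positions, although the position is never an input. Which rule does the trained network apply at position $L+1$?

We show that it runs a Kalman filter over positions. For each lag and each polynomial degree, it treats the learned rules as noisy observations of a Brownian motion and outputs the forecast. This determines how far the network generalizes in length. For time-invariant targets of degree $K\ge2$, SGD at a suitable input scale is accurate on every sequence of length up to $N$ whenever $N=o(L^{3+2/(2K-1)})$. The bound is sharp: in the kernel regime, no input scale and no gradient method with a polynomial budget attains vanishing error up to a constant fraction of this length. A vanishingly small correction to the initial variance removes the limit. All results hold at polynomial width.

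## 1 Introduction

A recurrent neural network (RNN) trained on sequences of length $L$ can be run on sequences of any length. Allen-Zhu and Li [1] showed that an Elman RNN can learn unrelated functions at different positions. Their network starts from a fixed random seed and multiplies its inputs by a small factor $\varepsilon_x$, so its hidden state serves as a clock. This ability raises two questions.

1. (Continuation). If the rule depends on the position, which rule is used after the training positions end?
2. (Horizon). If the rule does not depend on the position, for how long does the network keep following it?

On the learning side, Wang et al. [3] allow the input scale $\varepsilon_x=L^{-3/2}$, and they and Panigrahi and Goyal [4] enlarge the concept class. These guarantees concern the training length only. The tangent kernel between sequences of different lengths was derived in [5, 6], but its extrapolation was not determined.

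On the extrapolation side, analyses of gradient descent have concentrated on linear RNNs [7–10]. Ahuja and Mansouri [11] treat nonlinear RNNs, but they study exact risk minimizers in a realizable class rather than a training algorithm. Buitrago Ruiz and Gu [12] give experimental evidence that recurrent models fail when they reach unfamiliar states.

The difficulty is that the input scale is constrained from both sides.

- *Faint inputs prevent transfer.* If the clock dominates the inputs, the network learns every position separately.
- *Strong inputs cause drift.* The state norm grows as inputs accumulate, which suppresses the nonlinear part of the learned rule.

In this paper we compute both effects and answer both questions. To our knowledge, this is the first sharp length-generalization horizon for a nonlinear RNN trained from random initialization.

## 2 Notations

We fix a token dimension $d\ge2$ and a maximal degree $K$. Constants $c,C$, implied constants, and the degrees of polynomial bounds may depend on $d$ and $K$. The length $L$ is sufficiently large, and $\sigma$ is the ReLU. A *uniform sequence* has independent tokens, uniform on the sphere $S^{d-1}$.

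Let $u$ be the inner product of two uniform tokens. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. For a spherical harmonic $\psi$ of degree $k$, the Funk–Hecke and Rodrigues formulas state

$$\mathbb E_{x'}[H(\langle x,x'\rangle)\psi(x')]=\mathbb E[H(u)P_k(u)]\,\psi(x),\qquad \mathbb E[H(u)P_k(u)]=c_{k,d}\,\mathbb E'[H^{(k)}(u)].\tag{2.1}$$

Here $c_{k,d}>0$, and under $\mathbb E'$ the density of $u$ is proportional to $(1-u^2)^{k+(d-3)/2}$. In particular $\mathbb E[u^pP_k(u)]\in[0,1]$. It vanishes for $p<k$ and is positive for $p=k$.

We use the arc-cosine functions [14]

$$\kappa_0(r)=\tfrac12+\tfrac1\pi\arcsin r,\qquad \kappa_1(r)=\tfrac1\pi+\int_0^r\kappa_0 .$$

For standard Gaussians $g,g'$ with correlation $r$, they equal $2\Pr[g,g'\ge0]$ and $2\mathbb E[\sigma(g)\sigma(g')]$. Each has nonnegative Taylor coefficients summing to one. They satisfy

$$1-\kappa_0(r)\le\sqrt{(1-r)/2},\qquad \kappa_0(r)(1-r)\le1-\kappa_1(r)\le1-r.\tag{2.2}$$

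For $p\ge1$ we have $\kappa_0^{(p)}(r)\asymp(1-r)^{1/2-p}$ on $[1/4,1)$, and the ratio of the two sides converges as $r\to1$.

## 3 Problem Formulation

### 3.1 The Learner Network

We use the network of [1] with a scalar output. We place its seed at time zero and omit its padding coordinate and final dummy token. On tokens $x_1,x_2,\ldots\in S^{d-1}$,

$$h_0=\sigma(g_0),\qquad g_\ell=Wh_{\ell-1}+\varepsilon_xAx_\ell,\qquad h_\ell=\sigma(g_\ell),\qquad F_\ell(x;W)=Bh_\ell .$$

The width is $m$, and all entries are independent. Those of $g_0$ and $A$ are $\mathcal N(0,2/m)$, those of $B$ are $\mathcal N(0,1)$, and those of $W$ are $\mathcal N(0,2\chi/m)$. Throughout,

$$a=\varepsilon_x^2\in(0,1],\qquad \zeta=L^3a,\qquad q_0=1,\quad q_\ell=\chi q_{\ell-1}+a .$$

**Definition 3.1.** The *standard* network has $\chi=1$, as in [1], so $q_\ell=1+\ell a$. The *balanced* network has $\chi=1-a\ge1/2$, so $q_\ell=1$.

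Only $W$ is trained. After a shift $W'$, the prediction is $f_\ell(x)=\lambda F_\ell(x;W+W')$. We take $\lambda=m^{-1/10}$, which makes the initial output negligible. *SGD* draws a fresh uniform sequence at each step and takes a gradient step of size $\eta$ on $\frac12\sum_{j\le L}(f_j-F_j^*)^2$, where $F^*$ is the target.

Our lower bound covers many more algorithms.

**Definition 3.2.** A *gradient method with budget $R$* uses $T\le R$ sequences $x^{(\tau)}$ of length $L$, chosen independently of the initialization. It starts from $W_0=0$ and sets

$$W_{\tau+1}=W_\tau+\frac{2\chi}{\lambda m}\sum_{j\le L}\alpha_{\tau,j}\nabla F_j(x^{(\tau)};W+W_{\tau'})\quad\text{for some }\tau'\le\tau .$$

The coefficients may depend on anything, including the target, provided $\sum_{\tau,j}|\alpha_{\tau,j}|\le R$.

Thus the training distribution, the loss, and the step-size schedule are arbitrary.

### 3.2 Concept Class

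We take the mean-zero polynomial members of the additive class of [1], indexed by the lag $t$:

$$F_j^*(x)=\sum_{t=0}^{j-1}\sum_{k=1}^K\psi_{j,t,k}(x_{j-t})\quad(j\le L),\qquad \sum_{t,k}\max_j\|\psi_{j,t,k}\|_\infty\le1 .\tag{3.1}$$

Here $\psi_{j,t,k}$ is a spherical harmonic of degree $k$.

The target is *time-invariant* if $\psi_{j,t,k}=\psi_{t,k}$ for all $j>t$, and $\psi_{t,k}=0$ for $t>L/2$. It then defines $F_n^*$ at every length $n$. These are polynomial versions of Example 3.5 in [1], with memory up to $L/2$.

## 4 Our Result: The RNN Forecasts Its Next Rule

Put

$$N_k=L^{3+2/(2k-1)},\qquad \gamma_k=L\zeta^{k-1/2}=(aN_k)^{k-1/2}.$$

**Theorem 1** (continuation). *Suppose $\zeta\le c$. For either network there are weights $p_j^{t,k}\ge0$, $t<j\le L$, independent of the target, whose sums $M_{t,k}\le1$ satisfy*

$$M_{t,k}=O(\gamma_k),\qquad\text{and}\qquad 1-M_{t,k}=O(1/\gamma_k)\ \text{ if } t\le L/2.$$

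*Given $N>L$ and $\varepsilon>0$, there are a step size and a number of steps $T=\mathsf{poly}(N,1/a,1/\varepsilon)$ with the following property. For every target (3.1) and every $m\ge\mathsf{poly}(N,1/a,1/\varepsilon)$, with probability at least $1-\varepsilon$, the last SGD iterate satisfies for all sequences $x$:*

*(a) $f_j(x)=F^*_j(x)\pm\varepsilon$ for $j\le L$;*

*(b) for $L<n\le N$,*

$$f_n(x)=\sum_{t,k}q_n^{(1-k)/2}\sum_{j=t+1}^Lp_j^{t,k}\,\psi_{j,t,k}(x_{n-t})\pm\big(\varepsilon+O(\zeta)\big).$$

*For the standard network, (b) assumes that $n\le L^2$ or that the target is time-invariant. For the balanced network, neither this assumption nor the term $O(\zeta)$ is needed.*

The weights are those of a Kalman filter, and Section 7 defines them.

**Theorem 2** (horizon). *Consider the standard network, time-invariant targets, and $K\ge2$.*

*(a) If $N=o(N_K)$, there is an input scale at which SGD, with $T$ and $m$ polynomial in $L$, achieves $\max_{n\le N}\sup_x|f_n(x)-F_n^*(x)|\to0$ in probability.*

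*(b) For every $c_0>0$ there is $\varepsilon_0>0$ such that the following holds for large $L$. Let $N=\lceil c_0N_K\rceil$, and suppose $\|\psi_{t,K}\|_\infty\ge c_0$ for some $t$. For every $\varepsilon_x\in(0,1]$, every gradient method with budget $R=\mathsf{poly}(L)$, and every $m\ge(NR)^C$, with probability $1-o(1)$ all iterates satisfy*

$$\max_{n\le N}\ \mathbb E_{x\text{ uniform}}|f_n(x)-F_n^*(x)|\ge\varepsilon_0.$$

*(c) For the balanced network, and for the standard network when $K=1$, the conclusion of (a) holds for every $N>L$, with $T,m=\mathsf{poly}(N)$.*

**Theorem 3** (transition). *Fix $t$ and $k$, and let $L\to\infty$ with $\gamma_k\to\gamma\in(0,\infty)$. Then*

$$\frac1{1-M_{t,k}}\longrightarrow\sum_{p\ge0}\frac{(\nu\Gamma_\infty)^p}{p!\,\nu(\nu+1)\cdots(\nu+p-1)},\qquad \nu=\frac{4k}{6k-1},\quad \Gamma_\infty=\frac{\gamma}{12k-2}\Big(\frac2{9\pi^2}\Big)^{k-1/2}.$$

The limit is a normalized modified Bessel function. It depends on neither the lag nor the token dimension.

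### 4.1 Interpretation and Discussion

**No transfer at the original scale.** The analysis in [1] takes $\varepsilon_x\le L^{-4}$. There every $\gamma_k\le L^{-3/2}$. The network fits all $L$ training positions and outputs essentially zero at position $L+1$, even if all its training rules were identical.

**Adapting and extrapolating together.** If $1/N_K\ll a\ll L^{-3}$, one choice of hyperparameters does both. It fits arbitrary position-dependent rules, and it continues time-invariant ones up to length $o(1/a)$.

**The horizon.** It is $L^{11/3}$ for quadratic rules and $L^{17/5}$ for cubic rules, and its exponent tends to $3$ as the degree grows. Theorem 2(c) removes it by changing the variance of $W$ by a relative amount below $L^{-3}$.

**Scope.** We work in the kernel regime, with width polynomial in the test length. Unlike [1], our positive results assume uniform training tokens and noiseless polynomial targets. Their conclusions hold for every test sequence. The lower bound does not cover feature learning.

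### 4.2 Conclusion

The clock that lets an RNN distinguish positions acts as observation noise when the RNN extrapolates. Overcoming this noise requires $a\gg1/N_K$, while avoiding drift up to length $N$ requires $a\ll1/N$. The horizon is where the two requirements meet.

# Proofs

The argument has four steps.

1. We replace the trained network by a kernel expansion (Section 5 and the Appendix).
2. We show that, across positions, the kernel is a Brownian covariance plus white noise (Section 6). This is the main step.
3. We solve the resulting forecasting problem and show that SGD finds its solution (Sections 7 and 8).
4. We exclude larger input scales by analyticity in the test length (Section 9).

Section 10 computes the transition.

## 5 Coupling with a Kernel

Take $j\le n$ and two sequences $x,x'$, and align their ends. For $1\le\ell\le j$, put $\ell'=\ell+n-j$ and $u_\ell=\langle x_\ell,x'_{\ell'}\rangle$. With $\beta_\ell=a/q_\ell$, put

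$$s_\ell=\sqrt{(1-\beta_\ell)(1-\beta_{\ell'})},\qquad b_\ell=\sqrt{\beta_\ell\beta_{\ell'}} .$$

Starting from $r_0=\mathbb 1_{j=n}$ and $\vartheta_0=0$, define

$$r_\ell=s_\ell\kappa_1(r_{\ell-1})+b_\ell u_\ell,\qquad \vartheta_\ell=s_\ell\kappa_0(r_\ell)\big(\vartheta_{\ell-1}+\kappa_1(r_{\ell-1})\big).\tag{5.1}$$

The kernel is $\Theta(j,x;n,x')=\sqrt{q_jq_n}\,\vartheta_j$, extended symmetrically. It is the recurrent tangent kernel of [5, 6], specialized to a shared seed. Note that $0\le\vartheta_j\le j$.

**Lemma 5.1** (coupling). *Let $m\ge(NR)^C$ and fix the training sequences. With probability at least $1-e^{-m^c}$, every iterate of every gradient method with budget $R$ satisfies*

$$|f_n(x)-\hat f(n,x)|\le m^{-c}\quad\text{for all }n\le N\text{ and all }x,$$

*where $\hat f(n,x)=\sum_{\tau,j}\alpha_{\tau,j}\Theta(j,x^{(\tau)};n,x)$ sums over the steps taken so far.*

The Appendix proves this. It also shows that $\Theta$ is a limit of Gram matrices, hence positive semidefinite.

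## 6 The Kernel Across Positions

Fix a lag $t$ and a degree $1\le k\le K$. For $j,n>t$, define

$$\mu(j,n)=\mathbb E\big[\Theta(j,x;n,x')P_k(\langle x_{j-t},x'_{n-t}\rangle)\big],$$

with $x,x'$ independent and uniform. Set $\mu(j,n)=0$ if $\min\{j,n\}\le t$. By (2.1), for every harmonic $\psi$ of degree $k$,

$$\mathbb E_{x'}[\Theta(j,x;n,x')\psi(x'_{n-t})]=\mu(j,n)\psi(x_{j-t}).\tag{6.1}$$

Let $j\le n$ and $i=j-t$. Add a shift $z$ to $r_i$ in (5.1), and let $Z=\partial_z^k\vartheta_j|_{z=0}$. The second formula of (2.1) gives

$$\mu(j,n)=c_{k,d}\sqrt{q_jq_n}\;b_i^k\;\mathbb E'[Z],\tag{6.2}$$

where $\mathbb E'$ changes only the law of $u_i$. For the rest of this section, $j\le L$ and $\zeta\le c$.

### 6.1 Different Positions

The *free recursion* is (5.1) with $r_0=0$, $s_\ell=1$ and $b_\ell=0$. Both $r_\ell$ and $\vartheta_\ell$ are nondecreasing in it, and

$$1-r_\ell\sim\frac{9\pi^2}{2\ell^2},\qquad 1-\kappa_0(r_\ell)\sim\frac3\ell,\qquad\vartheta_\ell\sim\frac\ell4.\tag{6.3}$$

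These are known from deep ReLU networks [15]. They follow from $\kappa_1(1-\delta)=1-\delta+(\frac{2\sqrt2}{3\pi}+o(1))\delta^{3/2}$, which makes the increments of $(1-r_\ell)^{-1/2}$ tend to $\sqrt2/(3\pi)$.

**Lemma 6.1** (comparison). *Let $r_0=0$, $|u_\ell|\le1$, $s_\ell\in[1-a,1]$ and $b_\ell\in[0,a]$. Then $Z>0$. Changing each $s_\ell$ and $b_\ell$ by at most $\rho a$, within these ranges, multiplies $Z$ by $1+O(\rho\zeta)$.*

*Proof.* Since $\kappa_1$ is 1-Lipschitz, $r_\ell$ is within $2\ell a$ of its free value. Hence $r_\ell\ge1/4$ and $1-r_\ell\asymp\ell^{-2}$ for $\ell\ge1$. For the same reason, the change of coefficients moves $r_\ell$ by $O(\rho\ell a)$.

Differentiate

$$\vartheta_j=\sum_{\ell\le j}\kappa_1(r_{\ell-1})\prod_{l=\ell}^js_l\kappa_0(r_l)$$

$k$ times, using $\partial_zr_\ell=\prod_{l=i}^{\ell-1}s_{l+1}\kappa_0(r_l)$. This writes $Z$ as a sum of positive products, indexed independently of the coefficients. Each product contains:

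- $O(L)$ factors $s_\ell$ or $\kappa_0(r_\ell)$, each with relative change $O(\rho L^2a)$, because $\kappa_0'(r_\ell)=O(\ell)$;
- at most one factor $\kappa_1(r_{\ell-1})$, with relative change $O(\rho La)$;
- at most $k$ derivatives of $\kappa_0$, each with relative change $O(\rho L^3a)$, because their logarithmic derivatives are $O(\ell^2)$.

So every product changes by a factor $1+O(\rho\zeta)$. ∎

**Lemma 6.2** (Brownian part). *In the balanced network, $\mu(j,n)$ has the same value $\Lambda_j$ for all $n>j$. Moreover:*

*(a) $\Lambda_j$ is nondecreasing in $j$.*

*(b) $\Lambda_j\le C(t+1)(aj^2)^k$, with a matching lower bound if $t\le3j/4$.*

*(c) In the standard network, for all $n>j$,*

$$\mu(j,n)=q_n^{(1-k)/2}\Lambda_j\big(1+O(La+\zeta\min\{1,na\})\big).$$

*Proof.* In the balanced network $s_\ell=1-a$, $b_\ell=a$ and $r_0=0$, none of which depends on $n$.

(a) Going from $j$ to $j+1$ amounts to replacing the initial pair $(r_0,\vartheta_0)=(0,0)$ by two power series with nonnegative coefficients. This can only increase the Taylor coefficients of the kernel, with variables indexed by lag. Each monomial contributes nonnegatively to $\mu$, by (2.1) and because all moments of $u$ are nonnegative.

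(b) By (6.2) and Lemma 6.1, $\Lambda_j\asymp a^kZ$, with $Z$ computed in the free recursion. There $\vartheta_j$ is a power series in $z$ with nonnegative coefficients, convergent on $[0,1-r_i]$. On this interval it lies between $\vartheta_{i-1}$ and $\vartheta_{i-1}+t+1$. Hence $Z\le k!\,(t+1)(1-r_i)^{-k}=O((t+1)j^{2k})$.

For the lower bound, keep the terms in which all derivatives fall on a single factor $\kappa_0(r_\ell)$:

$$Z\ge\sum_{\ell=i}^j\big(\vartheta_{\ell-1}+\kappa_1(r_{\ell-1})\big)\,\kappa_0^{(k)}(r_\ell)\,(\partial_zr_\ell)^k\,s_\ell\prod_{l=\ell+1}^js_l\kappa_0(r_l).\tag{6.4}$$

If $i\ge j/4$, then (6.3) shows that each summand is $\Omega(j\cdot j^{2k-1})$.

(c) The standard and balanced coefficients differ by at most $a\min\{1,na\}$. Also $\sqrt{q_jq_n}\,b_i^k=a^kq_n^{(1-k)/2}(1+O(La))$. Apply (6.2) and Lemma 6.1. ∎

### 6.2 Equal Positions

**Lemma 6.3** (white-noise part). *In either network, $\mu(j,j)\ge c(t+1)\sqrt a\,j^{3/2-k}$, with a matching upper bound if $t\le3j/4$.*

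*Proof.* Now $r_0=1$, $s_\ell+b_\ell=1$, and $b_\ell=a(1+O(La))$. Thus

$$1-r_\ell=s_\ell\big(1-\kappa_1(r_{\ell-1})\big)+b_\ell(1-u_\ell).$$

By (2.2), $1-r_\ell\le2\ell a$ and $\kappa_0(r_\ell)\ge1-\sqrt{ja}$. A product of at most $j$ factors $s_\ell\kappa_0(r_\ell)$ is therefore $1-O(\sqrt\zeta)$. Using (2.2) again,

$$1-r_\ell=(1+O(\sqrt\zeta))\,a\sum_{l\le\ell}(1-u_l),\qquad \vartheta_\ell-\vartheta_{\ell-1}=1-O(j\sqrt{ja}).\tag{6.5}$$

For the lower bound, keep only the monomial $u_i^k$ of the kernel. This gives $\mu(j,j)\ge ca^kZ|_{u=0}$. By (6.4) and (6.5), the right side is at least $c\sqrt a\sum_{\ell=i}^j\ell^{3/2-k}$. At least half of the indices in this sum satisfy $\ell\ge j/2$.

For the upper bound, fix $u_l$ for $l\ne i$, set $u_i=0$, and let $z_*=1-r_i\ge b_i$. As a function of the shift, $\vartheta_j$ has nonnegative Taylor coefficients. The increment estimate in (6.5) persists for shifts in $[0,z_*]$, so on that interval $\vartheta_j$ increases by $O((t+1)j\sqrt{ja})$.

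The variable $u_i$ enters as $z=b_iu_i$. Hence the coefficients of $u_i^p$ for $p\ge k$ sum to

$$O\big((t+1)j\sqrt{ja}\big)\cdot(b_i/z_*)^k .$$

By (6.5) and Hoeffding's inequality, $\mathbb E(b_i/z_*)^k=O(i^{-k})$. Now use (2.1) and $i\ge j/4$. ∎

Define

$$\Delta_j=\mu(j,j)-\Lambda_j,\qquad\Gamma=\sum_{t<j\le L}\Lambda_j/\Delta_j .$$

The two lemmas give $\Lambda_j/\mu(j,j)=O((aj^3)^{k-1/2})$, which is at most $1/2$. Consequently

$$\Delta_j\ge c\sqrt a\,L^{-K},\qquad \Gamma=O(\gamma_k),\qquad \Gamma=\Omega(\gamma_k)\ \text{ if }t\le L/2.\tag{6.6}$$

The last bound uses the indices $j\ge3L/4$.

## 7 The Kalman Forecast

All indices in this section range over $t<j\le L$. Define

$$G_0=(\Lambda_{\min\{j,j'\}})_{j,j'}+\operatorname{diag}(\Delta_j),\qquad p=G_0^{-1}(\Lambda_j)_j,\qquad M=\sum_jp_j .$$

These are the weights of Theorem 1. The matrix $G_0$ is the covariance of a Brownian motion observed at times $\Lambda_j$, with independent noises of variance $\Delta_j$. Given observations $y$, the Kalman forecast [17] of any later value is $\langle p,y\rangle$.

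Write $\|w\|_\Lambda=\sum_j\Lambda_j|w_j|$.

**Lemma 7.1.** *We have $p\ge0$ and $\frac\Gamma{1+\Gamma}\le M\le\min\{1,\Gamma\}$. Also $\|G_0^{-1}y\|_\Lambda\le2\Gamma\|y\|_\infty$. If $y$ is a constant vector, then $\|G_0^{-1}y\|_\Lambda\le\|y\|_\infty$.*

*Proof.* By continuity we may assume that $\Lambda_j$ is strictly increasing. Let $w=G_0^{-1}y$ and $v_j=y_j-\Delta_jw_j$. With $v_t=\Lambda_t=0$, we have

$$v_l-v_{l-1}=(\Lambda_l-\Lambda_{l-1})\sum_{j\ge l}w_j,\qquad v_L=\sum_j\Lambda_jw_j=\langle p,y\rangle.\tag{7.1}$$

Suppose $v$ has a positive maximum at $l$. Then $\sum_{j\ge l}w_j\ge0\ge\sum_{j>l}w_j$. So $w_l\ge0$, that is, $v_l\le y_l$. Applying this to $y$ and $-y$ gives

$$\min\{0,\min y\}\le v_j\le\max\{0,\max y\}.$$

Hence $p\ge0$, $M\le1$, and $|w_j|\le2\|y\|_\infty/\Delta_j$.

For $y=\mathbf 1$ we get $w\ge0$. So $v$ is nondecreasing, and

$$\|w\|_\Lambda=M=\sum_j\Lambda_j(1-v_j)/\Delta_j\in[\Gamma(1-M),\Gamma].\qquad∎$$

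**Lemma 7.2** (forecast). *Let $G=(\mu(j,j'))_{j,j'}$. Then $G\succeq\frac12\operatorname{diag}(\Delta_j)$. If $y=Gw$ and $n>L$, then*

$$\sum_jw_j\mu(j,n)=q_n^{(1-k)/2}\big(\langle p,y\rangle\pm\mathsf{err}\cdot\|y\|_\infty\big).$$

*In the balanced network, $\mathsf{err}=0$. In the standard network, $\mathsf{err}=O(\zeta\gamma_k)$ always, and $\mathsf{err}=O(\zeta)$ if $n\le L^2$ or $y$ is constant.*

*Proof.* In the balanced network $G=G_0$ and $\mu(j,n)=\Lambda_j$, so the claims are immediate.

In the standard network, Lemma 6.2(c) gives $G=G_0+E$ with $|E_{jj'}|\le CLa\,\Lambda_{\min\{j,j'\}}$. Since $\Gamma=O(L)$, Cauchy–Schwarz gives

$$|w^\top Ew|\le CLa\,\Gamma\sum_j\Delta_jw_j^2\le\tfrac12\sum_j\Delta_jw_j^2 .$$

This proves the first claim.

Next let $w^0=G_0^{-1}y$, so that $w-w^0=-G_0^{-1}Ew$. We have $\|Ew\|_\infty\le CLa\|w\|_\Lambda$. Lemma 7.1 therefore gives $\|w-w^0\|_\Lambda=O(\zeta/L)\|w\|_\Lambda$. Using Lemma 6.2(c) at the length $n$,

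$$q_n^{(k-1)/2}\sum_jw_j\mu(j,n)=\langle p,y\rangle+O(\zeta)\big(L^{-1}+\min\{1,na\}\big)\|w^0\|_\Lambda .$$

The bounds on $\|w^0\|_\Lambda$ in Lemma 7.1 finish the proof. For $n\le L^2$, use $na\le1/L$ and $\Gamma=O(L)$. ∎

## 8 Proof of Theorem 1

The bounds on $M_{t,k}$ follow from Lemma 7.1 and (6.6).

**The interpolant.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$ on lengths at most $N$, and write $\Theta_{j,x}=\Theta(j,x;\cdot)$. Let $\mathcal V\subset\mathcal H$ be the span of the functions $\mathbb E_x[\Theta_{j,x}\psi(x_{j-t})]$, where $t<j\le L$ and $\psi$ is a harmonic of degree between $1$ and $K$. Define

$$f^\dagger(n,x)=\sum_{t,k}\sum_{j,j'}\mu(n,j)(G^{-1})_{jj'}\,\psi_{j',t,k}(x_{n-t}),$$

where $\mu$ and $G$ depend on $(t,k)$.

By (6.1), $f^\dagger\in\mathcal V$. It equals $F^*$ at all lengths $n\le L$. For $n>L$, apply Lemma 7.2 with $y_j=\psi_{j,t,k}(x_{n-t})$ and sum using (3.1). This shows that $f^\dagger$ satisfies (b) with $\varepsilon=0$. It remains to prove that SGD approaches $f^\dagger$ uniformly.

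**Kernel SGD.** Let $S_x=\sum_{j\le L}\Theta_{j,x}\otimes\Theta_{j,x}$ and $S=\mathbb ES_x$, so that $0\preceq S_x\preceq2L^2I$. By (6.1), $S$ preserves $\mathcal V$ and acts on it through the matrices $G$. By Lemma 7.2 and (6.6), its eigenvalues on $\mathcal V$ are at least $\varsigma=c\sqrt aL^{-K}$. The same bound gives $\|f^\dagger\|^2_{\mathcal H}\le L/\varsigma$.

Consider SGD in $\mathcal H$, started at zero with step size $\bar\eta\le1/(2L^2)$. Its error $e_\tau$ relative to $f^\dagger$ obeys

$$e_{\tau+1}=(I-\bar\eta S_{x^{(\tau)}})e_\tau,\qquad e_0=-f^\dagger .$$

Each update is nonexpansive. The mean is $\bar e_\tau=(I-\bar\eta S)^\tau e_0$, and

$$e_{\tau+1}-\bar e_{\tau+1}=(I-\bar\eta S_{x^{(\tau)}})(e_\tau-\bar e_\tau)-\bar\eta(S_{x^{(\tau)}}-S)\bar e_\tau .$$

The two terms on the right are uncorrelated, since $e_\tau-\bar e_\tau$ is centered and independent of $x^{(\tau)}$. Therefore

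$$\mathbb E\|e_T\|_{\mathcal H}^2\le\big(e^{-2\bar\eta\varsigma T}+4L^4\bar\eta^2T\big)\|f^\dagger\|_{\mathcal H}^2 .$$

Choose $\bar\eta T$ to be a sufficiently large polynomial in $N,1/a,1/\varepsilon$, and then choose $\bar\eta$ polynomially small. Markov's inequality gives $\|e_T\|_{\mathcal H}\le\varepsilon/(4N)$ with probability $1-\varepsilon/2$. Since $\Theta(n,x;n,x)\le2N^2$, the error is then at most $\varepsilon/2$ at every $(n,x)$.

**The actual network.** Take $\eta=2\chi\bar\eta/(\lambda^2m)$. Then SGD has coefficients

$$\alpha_{\tau,j}=-\bar\eta\big(f_j(x^{(\tau)})-F_j^*(x^{(\tau)})\big).$$

Set $R=T+\bar\eta TL(\sqrt{2L}\|f^\dagger\|_{\mathcal H}+1)$. As long as this budget has been respected, Lemma 5.1 shows that $\hat f$ follows kernel SGD with each residual perturbed by at most $m^{-c}$.

By nonexpansiveness, the two iterates differ in $\mathcal H$ by at most $\bar\eta TL\sqrt{2L}\,m^{-c}$. For polynomially large $m$, the next residuals are therefore at most $\sqrt{2L}\|f^\dagger\|_{\mathcal H}+1$. By induction the budget is always respected. Applying Lemma 5.1 at the last iterate completes the proof. ∎

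## 9 Proof of Theorem 2

For (a), take $a=N_K^{-1}\min\{\log L,\sqrt{N_K/N}\}$. Then $\zeta\to0$, $aN\to0$, and $\gamma_k\ge\gamma_K\to\infty$ for all $k\le K$. Theorem 1 with $\varepsilon=1/L$ gives the claim.

For (c), take $a=L^{-3}/\log L$. Again $\zeta\to0$ and every $\gamma_k\to\infty$. In both cases of (c), the factor $q_n^{(1-k)/2}$ equals one.

Part (b) must also handle input scales to which Section 6 does not apply. The next lemma does this. The underlying phenomenon resembles the linear extrapolation of feedforward ReLU networks [13], and the last step of the proof is the classical argument of [18].

**Lemma 9.1** (drift). *Consider the standard network with any $a\in(0,1]$. Let $k\ge2$ and $\varphi(n)=\sum_{t<j\le L}w_j\mu(j,n)$, where $\sum_j|w_j|\le\mathsf{poly}(L)$. If $\varphi(n)\in[1/2,2]$ for all $L<n\le N$, then $N=O((L+1/a)\log^4L)$.*

*Proof.* Put $H=L+1/a$. We regard $z=(n+1/a)^{-1/2}$ as a complex variable on the disc $|z|\le z_0=1/(4\sqrt H)$. For $n>j$, the recursion (5.1) depends on $n$ only through

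$$\sqrt{\beta_{\ell'}}=z\big(1-(j-\ell)z^2\big)^{-1/2}.$$

On the disc, $|\beta_{\ell'}|\le1/(15H)\le\beta_\ell/15$. Hence

$$|s_\ell|+|b_\ell|\le1-\tfrac7{15}\beta_\ell+\tfrac1{\sqrt{15}}\beta_\ell<1 .$$

So $|r_\ell|<1$ throughout, and $\vartheta_j$ is analytic in $z$ with $|\vartheta_j|\le j$.

Now $\sqrt{q_jq_n}=\sqrt{aq_j}/z$, while the factor $b_i^k$ in (6.2) vanishes to order $k\ge2$. Thus $\mu(j,n)$ extends analytically to the disc and vanishes at $z=0$. On the boundary circle it is bounded by $4j\sqrt{q_jq_L}\le8L^2$.

It follows that $\varphi(n)=\Phi(v_n)$, where $v_n=4\sqrt{H/(n+1/a)}$. Here $\Phi$ is analytic and bounded by $\mathsf{poly}(L)$ on the unit disc, and $\Phi(0)=0$. By Cauchy's estimates, its Taylor polynomial $Q$ of some degree $p=O(\log L)$ is within $1/4$ of it on $[0,1/2]$.

If $v_N>1/2$, then $N<64H$ and we are done. Otherwise every point of $[0,1/2]$ is within $v_N+1/H$ of some $v_n\le1/2$ with $L<n\le N$. At these points $|Q|\le3$.

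Markov's polynomial inequality states that $\|Q'\|_\infty\le4p^2\|Q\|_\infty$ on $[0,1/2]$. There are two cases.

- If $4p^2(v_N+1/H)>1/2$, then $v_N=\Omega(p^{-2})$, because $H\ge L\gg p^2$.
- Otherwise $\|Q\|_\infty\le6$, and $1/4\le Q(v_N)-Q(0)\le24p^2v_N$.

In both cases $v_N=\Omega(p^{-2})$, which is the claim. ∎

*Proof of Theorem 2(b).* Work on the event of Lemma 5.1. Suppose that some iterate has error below $\varepsilon_0$ at every $n\le N$. Let $\psi=\psi_{t,K}$. Norms on harmonics of fixed degree are equivalent, so $\mathbb E\psi^2=\Omega(c_0^2)$. By (6.1),

$$\varphi(n):=\frac{\mathbb E[\hat f(n,x)\psi(x_{n-t})]}{\mathbb E\psi^2}=\sum_{t<j\le L}w_j\mu(j,n),\qquad\sum_j|w_j|=O(R/c_0).$$

The components of $F_n^*$ are orthogonal. Hence $\varphi(n)=1\pm O(\varepsilon_0/c_0)$ for all $t<n\le N$.

For small $\varepsilon_0$, Lemma 9.1 applies and gives $aN_K=O(\log^4L)$. Thus $\gamma_K$ is polylogarithmic, $\zeta$ is polynomially small, and $\zeta\gamma_K\to0$. We may therefore apply Lemma 7.2 with $y_j=\varphi(j)$. Together with Lemma 7.1 and (6.6), it yields

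$$\varphi(N)\le(1+c_0\,aN_K)^{-1/2}\min\big\{1,\ C(aN_K)^{K-1/2}\big\}+O(\varepsilon_0/c_0)+o(1).$$

As $aN_K$ ranges over $(0,\infty)$, the first term stays below a constant smaller than one. For small $\varepsilon_0$, this contradicts $\varphi(N)=1\pm O(\varepsilon_0/c_0)$. ∎

## 10 Proof of Theorem 3

Here $\zeta\to0$. Fix $\delta>0$ and consider $j\in[\delta L,L]$. We evaluate (6.2) in two cases.

- For $\Lambda_j$, Lemma 6.1 lets us use the free recursion. At the times $i,\ldots,j$ we have $1-r_\ell\sim9\pi^2/(2j^2)$ and $\vartheta_\ell\sim j/4$.
- For $\mu(j,j)$, equation (6.5) gives $1-r_\ell\sim aj$ and $\vartheta_\ell\sim j$ at those times. This holds for all $u_i$, outside an event on the other $u_l$ of probability $e^{-\Omega(\sqrt j)}$. That event is negligible, since $\vartheta_j$ varies with $u_i$ by at most $O(j\sqrt{ja})$.

With $r_{i-1}$ and $\vartheta_{i-1}$ held fixed, $Z$ is a sum of $O(1)$ products. The $t+1$ terms in (6.4) sum to $(1+o(1))(t+1)\vartheta_j\kappa_0^{(k)}(r_i)$. Every other term either contains at least two differentiated factors $\kappa_0$ or has total derivative order below $k$. It is therefore smaller by a factor $O(\sqrt{1-r_i})$.

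Consequently $\Lambda_j$ is asymptotic to a constant times $a^kj^{2k}$, and

$$\frac{\Lambda_j}{\Delta_j}\sim\frac14\Big(\frac{2aj^3}{9\pi^2}\Big)^{k-1/2}.\tag{10.1}$$

Now take $y=\mathbf 1$ in the proof of Lemma 7.1. Equation (7.1) gives

$$1-v_j=(1-M)+\sum_{l>j}\frac{\Lambda_l-\Lambda_j}{\Delta_l}(1-v_l).$$

Iterating from $j_0=t$, where $v_t=0$, yields the exact formula

$$\frac1{1-M}=\sum_{p\ge0}\ \sum_{t<j_1<\dots<j_p\le L}\ \prod_{l=1}^p\frac{\Lambda_{j_l}-\Lambda_{j_{l-1}}}{\Delta_{j_l}} .$$

Every $\Lambda_j/\Delta_j$ is $O(1/L)$. So the $p$-th term is at most $C^p/p!$, and indices below $\delta L$ contribute $O(\delta)$ in total. Put $\varrho=3k-\frac12$. By (10.1), the $p$-th term converges to

$$(\varrho\Gamma_\infty)^p\int_{0=x_0<x_1<\dots<x_p<1}\ \prod_{l=1}^p\big(x_l^{2k}-x_{l-1}^{2k}\big)x_l^{k-3/2}\,dx .$$

Integrate $x_1,\ldots,x_p$ in turn. Passing from $p$ to $p+1$ multiplies the integral by $\nu/(\varrho(p+1)(p+\nu))$, where $\nu=2k/\varrho$. Dominated convergence finishes the proof. ∎

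# Appendix

## A Proof of Lemma 5.1

The stability argument adapts the sparse-perturbation method of [1, 2]. We give a full proof because we need every input scale and both variances.

Let $\mathsf P$ denote a polynomial in $N$ that may change from line to line. Put $\delta=m^{-1/10}$ and $\omega=m^{-1/3}$. Until Section A.4 the input sequences are fixed, and all claims hold with probability at least $1-e^{-m^c}$.

### A.1 Two Tools

**Gaussian conditioning** (see [16]). Let $v_1,\ldots,v_n$ be queries, each determined by the earlier answers $Wv_l$ and by side randomness independent of $W$. Let $U$ be their Gram–Schmidt basis. Then $WU$ has independent $\mathcal N(0,2\chi/m)$ entries and is independent of the side randomness.

Collect $WU$, $A$ and $g_0$, suitably rescaled, into a standard Gaussian matrix $\Xi$ with $n=O(N)$ columns. Every pre-activation then has the form $\sqrt{2/m}\,\Xi z$ for some random vector $z$.

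**Uniform concentration.** With probability at least $1-m^{Cn}e^{-cm(\tau/n)^4}$, the averages over the rows $\xi$ of $\Xi$ of

$$\mathbb 1_Q(\xi)\qquad\text{and}\qquad\mathbb 1_Q(\xi)\langle\xi,w\rangle\langle\xi,w'\rangle$$

are within $\tau$ of their means. This holds simultaneously for all unit vectors $w,w'$ and all intersections $Q$ of two half-spaces.

To see this, truncate each product of two coordinates at $Cn/\tau$. The sets $Q$ have VC dimension $O(n)$, so the VC inequality controls the truncated part to accuracy $\tau/(4n)$. Bernstein's inequality controls the remainder.

### A.2 Forward Propagation and Stability

Query the hidden states of two sequences and take $\tau=\delta$. If $z,z'$ represent the pre-activations at times $\ell,\ell'\ge1$, then

$$\langle z,z'\rangle=\chi\langle h_{\ell-1},h'_{\ell'-1}\rangle+a\langle x_\ell,x'_{\ell'}\rangle,\qquad\langle h_\ell,h'_{\ell'}\rangle=\|z\|\|z'\|\kappa_1(\cos\angle(z,z'))\pm\mathsf P\delta .$$

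The seed is represented by a unit vector orthogonal to all later ones.

The last main term is 1-Lipschitz in $\langle z,z'\rangle$ and $\mathsf P$-Lipschitz in the squared norms, so errors accumulate additively. Thus $\|h_\ell\|^2=q_\ell\pm\mathsf P\delta$, and the aligned cosines equal $r_\ell\pm\mathsf P\delta$. Taking $Q$ to be a slab shows that at most $2\delta m$ coordinates of $g_\ell$ have magnitude below $\delta/\sqrt m$.

Let $D_\ell=\operatorname{diag}(\mathbb 1_{g_\ell\ge0})$ and $J_{\ell,i}=WD_{\ell-1}W\cdots D_{i+1}W$. For a fixed unit vector $y$, append the queries $y,\ D_{i+1}Wy,\ldots$ and take $\tau=1/N$. By Gaussian symmetry, each step multiplies the squared norm by at most $1+2/N$. Hence, except with probability $e^{-m/\mathsf P}$, we have $J_{\ell,i}y=\sqrt{2/m}\,\Xi w$ with $\|w\|\le3$.

We draw two conclusions.

- Split the coordinates into $\mathsf P$ blocks and take a $1/2$-net of the unit sphere in each. This gives $\|J_{\ell,i}\|\le\mathsf P$.
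- Let $s=\lceil3\delta m\rceil$. Take a union bound over $(5m)^s$ net points for $s$-sparse unit vectors, and over $m^s$ sets of $s$ rows. Gaussian norm bounds show that every $s\times s$ submatrix of $J_{\ell,i}$ has norm $O(\sqrt{\delta\log m})\le\delta^{1/3}$. Since $B$ is independent, any $s$ coordinates of $B$ or of $BD_\ell J_{\ell,i}$ likewise have norm at most $\delta^{1/3}\sqrt m$.

Let $\|W'\|_F\le\omega$. Let $\tilde D_\ell$ be diagonal matrices with entries in $[0,1]$, each differing from $D_\ell$ in at most $s$ places. Write

$$\Pi_{j,i}=D_jW\cdots WD_i,\qquad\tilde\Pi_{j,i}=\tilde D_j(W+W')\cdots(W+W')\tilde D_i .$$

We claim that

$$\|\tilde\Pi_{j,i}\|\le\mathsf P,\qquad\|B(\tilde\Pi_{j,i}-\Pi_{j,i})\|\le\mathsf P\delta^{1/3}\sqrt m.\tag{A.1}$$

First take $W'=0$ and expand in the differences $\tilde D_\ell-D_\ell$. There are at most $N^p$ terms with $p\ge1$ differences. Consecutive differences enclose an $s\times s$ submatrix of some $J$. So each term has norm at most $\mathsf P\delta^{(p-1)/3}$, and at most $\mathsf P\delta^{p/3}\sqrt m$ after multiplication by $B$. Summing proves (A.1) in this case. Expanding next in $W'$ changes the product by at most $\sum_{p\ge1}N^p\omega^p\mathsf P^{p+1}\le\mathsf P\omega$. This proves (A.1).

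Let $\tilde g,\tilde h$ be the states under $W+W'$. Taking $\tilde D_\ell$ to be the secant slopes of the ReLU, we have exactly

$$\tilde h_j-h_j=\sum_{i\le j}\tilde\Pi_{j,i}W'h_{i-1}.$$

We argue by induction on $j$. If $\|\tilde h_{j-1}-h_{j-1}\|\le\mathsf P\omega$, then $\|\tilde g_j-g_j\|\le\mathsf P\omega$. So at most $2\delta m+\mathsf P\omega^2m/\delta^2\le s$ signs change. Then (A.1) applies and bounds $\tilde h_j-h_j$, with a polynomial that does not grow during the induction.

The gradient at initialization is $\sum_i(B\Pi_{j,i})^\top h_{i-1}^\top$, which has norm at most $\mathsf P\sqrt m$. Applying (A.1) to the new sign patterns and to the secant slopes gives

$$\begin{aligned}\|\nabla F_j(W+W')-\nabla F_j(W)\|_F&\le\mathsf P\delta^{1/3}\sqrt m,\\ |F_j(W+W')-F_j(W)-\langle\nabla F_j(W),W'\rangle|&\le\mathsf P\delta^{1/3}\sqrt m\,\|W'\|_F .\end{aligned}\tag{A.2}$$

### A.3 The Tangent Kernel

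The map $\mathcal J_j:V\mapsto\sum_i\Pi_{j,i}Vh_{i-1}$ has operator norm at most $\mathsf P$. Let $V$ be an independent copy of $W$, and put $\dot h_j=\mathcal J_jV$. Given $W,A,g_0$, the quantities

$$\tfrac{2\chi}m\langle\nabla F_j(x),\nabla F_n(x')\rangle\qquad\text{and}\qquad\langle\dot h_j,\dot h'_n\rangle$$

are Gaussian quadratic forms in $B$ and $V$, respectively. They have the same mean, rank at most $m$, and operator norm at most $\mathsf P/m$. By the Hanson–Wright inequality they differ by $O(\delta)$. The same inequality gives $\|\dot h_\ell\|\le\mathsf P$.

We have $\dot h_0=0$ and $\dot h_\ell=D_\ell(W\dot h_{\ell-1}+Vh_{\ell-1})$. Let $U_h$ be the basis of the forward queries. The matrix $VU_h$ is independent of $(W,A,g_0)$. We add it to the side randomness and to $\Xi$, and append the vectors $\dot h_\ell,\dot h'_{\ell'}$ as queries.

The vectors $W\dot h_{\ell-1}+Vh_{\ell-1}$ and their primed counterparts are then represented by $w,w'$ satisfying

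$$\langle w,w'\rangle=\chi\big(\langle\dot h_{\ell-1},\dot h'_{\ell'-1}\rangle+\langle h_{\ell-1},h'_{\ell'-1}\rangle\big).$$

The component of $w$ in the coordinates used by the forward vectors $z,z'$ is $\sqrt\chi\,U_h^\top\dot h_{\ell-1}$. Given $W,A,g_0$, this is an $O(N)$-dimensional Gaussian with covariance at most $(\mathsf P/m)I$. So its norm is at most $\delta$, and the same holds for $w'$.

After deleting these components, the Gaussian expectation in Section A.1 factorizes. Since $\kappa_0$ is $\frac12$-Hölder,

$$\langle\dot h_\ell,\dot h'_{\ell'}\rangle=\kappa_0(r_\ell)\langle w,w'\rangle\pm\mathsf P\sqrt\delta .$$

Dividing by $\sqrt{q_\ell q_{\ell'}}$ gives the recursion (5.1), and errors again accumulate additively. Hence

$$\tfrac{2\chi}m\langle\nabla F_j(x),\nabla F_n(x')\rangle=\Theta(j,x;n,x')\pm\mathsf P\sqrt\delta.\tag{A.3}$$

### A.4 Completing the Proof

Apply the preceding estimates to all training sequences and one test sequence. By induction, $\|W_\tau\|_F\le\mathsf PR/(\lambda\sqrt m)\le\omega$. The independence of $B$ gives $\lambda|F_n(x;W)|\le\mathsf Pm^{-1/20}$. Substituting the updates into (A.2) and using (A.3), we obtain

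$$|f_n(x)-\hat f(n,x)|\le\mathsf PR\,m^{-1/30}.$$

Finally, $\|W+W_\tau\|\le4$, so $f_n$ is $O(4^N\sqrt m)$-Lipschitz in $x$. The function $\hat f$ is $\frac12$-Hölder with constant $\mathsf PR$. A net of test sequences with logarithmic size $O(N(N+\log m))$ therefore suffices. For $m\ge(NR)^C$, a union bound over this net proves Lemma 5.1. ∎
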